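# A Trichotomy for Robust Combinatorial Optimization with Mixed Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust optimization with one budgeted uncertainty set is no harder than the nominal problem, and this remains true for a weighted mix of a constant number of such sets. We determine what happens when the number of sets is part of the input.

For every polynomially solvable nominal problem that is closed under products, the answer depends only on the edges of its polytopes. There are three cases. Either all mixes are tractable; or mixes are tractable when the sets rank the deviations of the items in the same order, but NP-hard with two orders; or the problem is NP-hard even when the sets differ only in their budgets. Spanning trees and matroids belong to the second case, shortest paths and assignments to the third. The positive results come from a general theorem: every DR-submodular function of item counts can be minimized in polynomial time with a linear optimization oracle, provided that the counts move in a common direction along each edge. This extends submodular function minimization to feasible sets that are not lattices, and also covers mixes containing axis-parallel ellipsoids.

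## 1 Introduction

Our starting point is a nominal problem
$$\min_{x\in\mathcal X} cx \tag{P}$$
over a nonempty set $\mathcal X\subseteq\{0,1\}^n$, where the costs $c$ are not known exactly. Since data rarely single out one uncertainty set, Dokka, Goerigk and Roy [8] proposed to use several sets $\mathcal U_1,\dots,\mathcal U_N$ with weights $p_j\ge0$, and to solve
$$\min_{x\in\mathcal X}\ \sum_{j\in[N]}p_j\max_{c\in\mathcal U_j}cx. \tag{WRP}$$
We write (B-WRP) if all sets are budgeted in the sense of Bertsimas and Sim [3], that is,
$$\mathcal U_j=\Big\{c: c_i=\underline c^j_i+\delta_id^j_i,\ \ \delta\in\{0,1\}^n,\ \sum_{i\in[n]}\delta_i\le\Gamma^j\Big\}$$
with nominal vector $\underline c^j$, deviation vector $d^j\ge0$ and integer budget $\Gamma^j\ge 0$. Budgeted sets are popular because they preserve tractability, so it is natural to ask when mixing preserves it too.

It is shown in [8] that (B-WRP) reduces to $(n+1)^N$ nominal problems and that its objective is submodular. Corollary 4 of the arXiv version concludes that the problem is polynomial on matroids for unbounded $N$. This does not follow, as submodular minimization is hard under spanning tree and cardinality constraints [12, 19]. In fact, (B-WRP) contains the NP-hard minimum label spanning tree problem [5]. For the related model of separate budgets on disjoint regions, Goerigk and Lendl [13] proved tractability for a constant number of regions and for the selection problem, and gave hardness results for other problems.

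General methods for concave objectives also need a constant dimension. The algorithms of Onn and Rothblum [16] and of Han, Li and Li [15] are polynomial on matroids when the objective depends on a fixed number of linear forms. In unbounded dimension, DR-submodular functions can be minimized under box and monotonicity constraints [20], where the feasible set is a lattice. Finally, (B-WRP) with zero nominal costs and one deviation vector is the convex ordered median problem [17], which has an approximation scheme [6, Theorem C.5].

We classify the exact complexity of (B-WRP) for all nominal problems closed under products. Identify solutions with sets of items. An edge $\{x,x'\}$ of $\operatorname{conv}\mathcal X$ is an *inclusion* if one of its ends contains the other, a *swap* if $x'-x=e_i-e_k$ for two items $i,k$, and *long* otherwise. Vectors are *comonotone* if one ordering of the items makes all of them nonincreasing. With unbounded $N$, the result is as follows (Theorem 12).

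| Edges that occur | Examples | One deviation vector | Comonotone vectors | Two or more arbitrary vectors |
|---|---|---|---|---|
| only inclusions | closure problems | P | P | P |
| a swap, but no long edge | spanning tree, matroids | P | P | NP-hard |
| a long edge | shortest path, assignment | NP-hard | NP-hard | NP-hard |

The middle row is the main algorithmic contribution. Nominal costs, weights and budgets are unrestricted there. The key observation is that the function minimized by the Bertsimas–Sim enumeration becomes submodular in the *dual* variables. We then prove a min-max theorem that extends this algorithm to all DR-submodular objectives (Theorem 6).

Section 2 contains the algorithms and Section 3 the matching hardness results. Section 4 lists questions that remain.

## 2 Tractable Mixes

We assume an oracle that solves (P) for every rational cost vector, of any sign, and write $\varphi(w)=\min_{x\in\mathcal X}wx$. The symbols $\vee$ and $\wedge$ denote the componentwise maximum and minimum.

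Let $A\in\{0,1\}^{m\times n}$ have row sums $M_1,\dots,M_m\ge1$. The vector $Ax$ counts the chosen items in $m$ groups and lies in the box $Z=\prod_{t\in[m]}\{0,\dots,M_t\}$. We call $\mathcal X$ *$A$-monotone* if
$$Ax\le Ax'\quad\text{or}\quad Ax\ge Ax'\qquad\text{for every edge }\{x,x'\}\text{ of }\operatorname{conv}\mathcal X.$$

The main example is the *prefix matrix*, given by $(Ax)_t=x_1+\dots+x_t$ for $t\in[n]$. An inclusion or a swap cannot increase one prefix sum and decrease another. Hence a set without long edges is monotone for the prefix matrix of every ordering of the items.

We use two standard results.

- **Submodular minimization** ([14, Section 10.3], [18]). Let $V$ be a rational function on an integer box with $V(k\vee k')+V(k\wedge k')\le V(k)+V(k')$. A minimizer can be found in oracle-polynomial time, with a number of evaluations polynomial in the sum of the side lengths. This is minimization over a ring family.
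- **Separation and optimization** ([14, Theorem 6.4.9]). Given a separation oracle, a linear program can be solved in time polynomial in its dimension, the encoding length of its objective, and a bound on the encoding length of each constraint.

### 2.1 Separable Concave Objectives

The first lemma says that adding a surcharge on the counts makes any further surcharge cheaper. That edge directions govern such complementarities is known in demand theory, see Baldwin and Klemperer [2].

**Lemma 1.** *Let $\mathcal X$ be $A$-monotone, and let $a=A^\top y$ and $b=A^\top y'$ with $y,y'\ge0$. Then, for all $w\in\mathbb R^n$,*
$$\varphi(w+a+b)+\varphi(w)\le\varphi(w+a)+\varphi(w+b).$$

*Proof.* We first show that if $x$ is optimal for costs $v$, then some $x'$ with $Ax'\le Ax$ is optimal for $v+a$.

Consider the pairs $(x',s)\in\mathcal X\times[0,1]$ such that $Ax'\le Ax$ and $x'$ is optimal for $v+sa$. They form a nonempty compact set. Choose a pair with maximum $s$ and, subject to this, with minimum $ax'$. Let $\Phi$ be the face of $\operatorname{conv}\mathcal X$ that is optimal for $v+sa$.

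If $x'$ did not minimize $a$ over $\Phi$, it would have a neighbor $x''$ in $\Phi$ with $ax''<ax'$. As $y\ge0$, this excludes $Ax''\ge Ax'$. Thus $Ax''\le Ax'$, contradicting the choice of $x'$. So $x'$ minimizes $a$ over $\Phi$, and therefore stays optimal when $s$ is increased slightly. It follows that $s=1$.

Now let $g_0(\theta)=\varphi(w+\theta b)$ and $g_1(\theta)=\varphi(w+a+\theta b)$. Both functions are continuous and piecewise linear. Wherever one is differentiable, its derivative is the value of $b$ on any optimal solution. Applying the claim to $v=w+\theta b$ gives $g_1'(\theta)=bx'\le bx=g_0'(\theta)$ for all but finitely many $\theta$. Integration over $[0,1]$ proves the lemma. ∎

A function $\psi:Z\to\mathbb R$ is *separable concave* if $\psi(z)=\sum_t\psi_t(z_t)$, where each $\psi_t$ has nonincreasing differences. It is given by the value tables of the $\psi_t$.

**Theorem 2.** *Let $\mathcal X$ be $A$-monotone and let $\psi$ be rational and separable concave. Then $\min_{x\in\mathcal X}cx+\psi(Ax)$ can be solved in oracle-polynomial time. The number of nominal problems solved is polynomial in $m$ and $n$.*

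*Proof.* For $k\in[M_t]$, set $\sigma_{t,k}=\psi_t(k)-\psi_t(k-1)$ and $\kappa_{t,k}=\psi_t(k)-k\sigma_{t,k}$. By concavity,
$$\psi_t(s)=\min_{k\in[M_t]}(\kappa_{t,k}+\sigma_{t,k}s)\qquad\text{for }s=0,\dots,M_t.$$
For $k\in\prod_t[M_t]$, write $\sigma(k)=(\sigma_{t,k_t})_{t\in[m]}$. After exchanging the two minimizations, the problem is to minimize
$$V(k)=\sum_{t\in[m]}\kappa_{t,k_t}+\varphi\big(c+A^\top\sigma(k)\big).$$

We claim that $V$ is submodular. The first sum is modular. Since $\sigma_{t,k}$ is nonincreasing in $k$, we have $\sigma(k\vee k')=\sigma(k)\wedge\sigma(k')$ and $\sigma(k\wedge k')=\sigma(k)\vee\sigma(k')$. Submodularity of the second term is therefore Lemma 1 with
$$w=c+A^\top\sigma(k\vee k'),\qquad y=\sigma(k)-\sigma(k\vee k'),\qquad y'=\sigma(k')-\sigma(k\vee k').$$
Each evaluation of $V$ takes one oracle call, so we can find a minimizer $k^*$ within the stated bounds. Any nominal optimum for the costs $c+A^\top\sigma(k^*)$ solves the original problem. ∎

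### 2.2 DR-Submodular Objectives

A function $F:Z\to\mathbb R$ is *DR-submodular*, where DR stands for diminishing returns, if
$$F(z+a+b)+F(z)\le F(z+a)+F(z+b) \tag{1}$$
for all integer vectors $a,b\ge0$ with $z,\,z+a+b\in Z$. Such functions are submodular on $Z$, and they are closed under nonnegative combinations. We now consider
$$\min_{x\in\mathcal X}\ cx+F(Ax). \tag{DR}$$
For $A=I$ and $\mathcal X=\{0,1\}^n$, this is the minimization of an arbitrary submodular set function.

The set $A\mathcal X$ need not be closed under $\vee$ and $\wedge$. The next lemma gives a fractional substitute for these operations. It is a version of the parallelogram property studied by Dziewulski and Quah [9].

**Lemma 3.** *Let $\mathcal X$ be $A$-monotone and $x,x'\in\mathcal X$. There are $u,u'\in\operatorname{conv}\mathcal X$ with $u+u'=x+x'$ and $Au\ge Ax\vee Ax'$.*

*Proof.* Otherwise the polytope
$$\big\{\big(A(u-x),\ A(u-x'),\ u+u'-x-x'\big): u,u'\in\operatorname{conv}\mathcal X\big\}$$
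is disjoint from the cone $\mathbb R^m_+\times\mathbb R^m_+\times\{0\}$. Strict separation yields $y,y'\ge0$ and $w$ such that, with $a=A^\top y$ and $b=A^\top y'$,
$$a(u-x)+b(u-x')+w(u+u'-x-x')<0$$
for all $u,u'\in\operatorname{conv}\mathcal X$. For $v=-w-a-b$, this reads
$$vu+(v+a+b)u'>(v+b)x+(v+a)x'.$$
Minimizing the left-hand side gives $\varphi(v)+\varphi(v+a+b)>\varphi(v+b)+\varphi(v+a)$, which contradicts Lemma 1. ∎

A *staircase* is a sequence $0=z^0,z^1,\dots,z^T=(M_1,\dots,M_m)$ in which each step adds a unit vector. The following lemma is the greedy construction of Edmonds [10], in the form used for products of chains by Bach [1]. What we need from (1) in addition is the concavity of the result.

**Lemma 4.** *Let $F$ be DR-submodular. For each staircase $S$ there is a separable concave function $\psi^S$ with $\psi^S\le F$ on $Z$ and $\psi^S=F$ on $S$.*

*Proof.* Let $q^{t,k}$ be the point from which $S$ raises coordinate $t$ from $k-1$ to $k$. Define
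$$\sigma_{t,k}=F(q^{t,k}+e_t)-F(q^{t,k}),\qquad \psi^S(z)=F(0)+\sum_{t\in[m]}\sum_{k=1}^{z_t}\sigma_{t,k}.$$
Since $q^{t,k}\le q^{t,k+1}$, inequality (1) gives $\sigma_{t,k}\ge\sigma_{t,k+1}$. So $\psi^S$ is separable concave. It equals $F$ on $S$ by telescoping.

For arbitrary $z\in Z$, write
$$F(z)-F(0)=\sum_{l=1}^T\big(F(z\wedge z^l)-F(z\wedge z^{l-1})\big).$$
The step starting at $q^{t,k}$ contributes zero if $k>z_t$. Otherwise it contributes $F((z\wedge q^{t,k})+e_t)-F(z\wedge q^{t,k})$, which is at least $\sigma_{t,k}$ by (1). Hence $F(z)\ge\psi^S(z)$. ∎

**Theorem 5.** *If $\mathcal X$ is $A$-monotone and $F$ is DR-submodular, then*
$$\min_{x\in\mathcal X}\big(cx+F(Ax)\big)=\max_{\psi}\ \min_{x\in\mathcal X}\big(cx+\psi(Ax)\big),$$
*where $\psi$ ranges over the separable concave functions with $\psi\le F$ on $Z$.*

*Proof.* The inequality "$\ge$" is immediate. For the converse, consider the finite zero-sum game in which the minimizer picks $x\in\mathcal X$, the maximizer picks a staircase $S$, and the payoff is $cx+\psi^S(Ax)$. Let $\tau^*$ be its value in mixed strategies. Averaging the $\psi^S$ over an optimal strategy of the maximizer gives an admissible $\psi$ whose inner minimum is $\tau^*$. It remains to show that $\tau^*$ is at least the optimal value of (DR).

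Let $s(x)=\sum_t(Ax)_t$. Among the optimal strategies of the minimizer, choose a distribution $\mu$ that maximizes $\mathbb E_\mu[s^2]$. We claim that the vectors $Ax$, for $x$ in the support of $\mu$, are pairwise comparable.

Suppose that $x,x'$ are in the support and that $Ax,Ax'$ are incomparable. Take $u,u'$ from Lemma 3, and distributions $\nu,\nu'$ on $\mathcal X$ with means $u,u'$. Let $\varepsilon=\min\{\mu(x),\mu(x')\}$. Obtain $\mu'$ from $\mu$ by removing mass $\varepsilon$ from each of $x$ and $x'$ and adding $\varepsilon(\nu+\nu')$.

The expected linear cost is unchanged. Consider a component $\psi_t$ of any $\psi^S$, interpolated linearly on $[0,M_t]$. The numbers $(Au')_t$ and $(Au)_t$ enclose $(Ax)_t$ and $(Ax')_t$, and the two pairs have the same sum. Jensen's inequality and concavity give
$$\mathbb E_{\xi\sim\nu}\,\psi_t((A\xi)_t)+\mathbb E_{\xi\sim\nu'}\,\psi_t((A\xi)_t)\le\psi_t((Au)_t)+\psi_t((Au')_t)\le\psi_t((Ax)_t)+\psi_t((Ax')_t).$$
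Thus $\mu'$ is at least as good as $\mu$ against every staircase, so it is also optimal.

By incomparability, $s(u)>\max\{s(x),s(x')\}$, while $s(u)+s(u')=s(x)+s(x')$. Therefore
$$\mathbb E_\nu[s^2]+\mathbb E_{\nu'}[s^2]\ge s(u)^2+s(u')^2>s(x)^2+s(x')^2.$$
This contradicts the choice of $\mu$ and proves the claim.

By the claim, one staircase $S$ contains $Ax$ for every $x$ in the support of $\mu$. Hence
$$\tau^*\ge\mathbb E_\mu[cx+\psi^S(Ax)]=\mathbb E_\mu[cx+F(Ax)]\ge\min_{x\in\mathcal X}\big(cx+F(Ax)\big).\qquad∎$$

**Theorem 6.** *Let $\mathcal X$ be $A$-monotone. Let $F:Z\to\mathbb Q$ be DR-submodular, given by a value oracle and a bound $\ell$ on the encoding length of its values. Using the nominal oracle, (DR) can be solved exactly in time polynomial in $m$, $n$, $\ell$ and the encoding length of $c$.*

*Proof.* By Theorem 5, the optimal value equals that of the following linear program in the variables $\tau$ and $\psi_t(k)$:
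$$\begin{aligned}\max\ &\tau\\ \text{s.t. }&\psi_t(k-1)+\psi_t(k+1)\le2\psi_t(k)&&\forall t\in[m],\ 0<k<M_t\\ &\textstyle\sum_t\psi_t(z_t)\le F(z)&&\forall z\in Z\\ &\textstyle\tau\le cx+\sum_t\psi_t((Ax)_t)&&\forall x\in\mathcal X.\end{aligned}$$
There are at most $m(n+1)+1$ variables, and each constraint has polynomial encoding length.

To separate a point, first check the concavity constraints directly. If they hold, check the second family by minimizing the submodular function $F-\psi$ over $Z$. Check the third family with Theorem 2. So the optimal value can be computed in polynomial time.

To find a solution, go through the items $i=1,\dots,n$, raise $c_i$ by one, and recompute the optimal value. If it is unchanged, keep the increase. The optimal solutions are now exactly the previous ones with $x_i=0$. If it changes, all previous optimal solutions have $x_i=1$, and we undo the increase. After $n$ rounds, all coordinates of an optimal solution are known. ∎

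### 2.3 Consequences for Uncertainty Sets

Let $d_1\ge\dots\ge d_n\ge d_{n+1}=0$ and $z_t=x_1+\dots+x_t$. Summation by parts gives
$$dx=\sum_{t\in[n]}(d_t-d_{t+1})z_t. \tag{2}$$
An adversary with budget $\Gamma$ attacks the first $\Gamma$ chosen items. Applying (2) to the attacked items shows that the worst-case cost in a budgeted set is
$$\underline cx+\sum_{t\in[n]}(d_t-d_{t+1})\min\{z_t,\Gamma\}. \tag{3}$$

**Corollary 7.** *For unbounded $N$, (B-WRP) can be solved in oracle-polynomial time in each of the following cases.*

*(a) There is no long edge, and $d^1,\dots,d^N$ are comonotone. The number of nominal problems is then polynomial in $n$ and independent of $N$.*

*(b) All edges are inclusions.*

*Proof.* In case (a), sorting the items by $\sum_jd^j_i$ gives a common ordering. Let $A$ be its prefix matrix. In case (b), let $A$ consist of the rows of the $N$ prefix matrices that belong to $d^1,\dots,d^N$. In both cases $\mathcal X$ is $A$-monotone. By (3), the objective is a linear function plus a separable concave function of $Ax$, so Theorem 2 applies. ∎

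Part (a) covers the bases and the independent sets of every matroid. More generally it covers all delta-matroids, since their adjacent solutions differ in at most two items [4]. It is thus a valid replacement for Corollary 4 of [8].

The sets in part (b) are exactly those closed under union and intersection, so this part is classical. Indeed, if $\mathcal X$ is closed in this way, the identity $x+x'=(x\vee x')+(x\wedge x')$ shows that incomparable solutions are not adjacent. Conversely, if all edges are inclusions, Lemma 3 with $A=I$ forces $u=x\vee x'$ and $u'=x\wedge x'$.

Theorem 6 allows us to mix different shapes. We consider sets with a bound on the total deviation and axis-parallel ellipsoids:
$$\Big\{\underline c+\delta:0\le\delta\le d,\ \sum_i\delta_i\le\Gamma\Big\},\qquad \big\{\underline c+\operatorname{diag}(d)\,\xi:\|\xi\|_2\le\lambda\big\}. \tag{4}$$

**Corollary 8.** *Suppose that there is no long edge. Consider any number of interval sets, budgeted sets and sets of the forms (4), where the deviation vectors of the non-interval sets are comonotone. Then (WRP) can be solved to additive error $\varepsilon$ in oracle time polynomial in the input size and $\log(1/\varepsilon)$. Without ellipsoids, it can be solved exactly.*

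*Proof.* Use the prefix matrix of the common ordering. Interval sets contribute linear terms, and budgeted sets contribute (3). The worst-case costs of the sets (4) are
$$\underline cx+\min\{\Gamma,dx\}\qquad\text{and}\qquad\underline cx+\lambda\Big(\sum_id_i^2x_i\Big)^{1/2}.$$
By (2), applied to $d$ and to $(d_i^2)_i$, each nonlinear term is a concave function of a nonnegative linear form in $z$. It therefore satisfies (1).

To obtain rational values, replace $\sqrt s$ by
$$g_\eta(s)=\min_{r\in\{\eta,2\eta,\dots\}}\Big(\frac s{2r}+\frac r2\Big)$$
for a rational $\eta>0$. This function is concave. The minimum is attained at a grid point next to $\sqrt s$, which can be found by binary search. Since $s/(2r)+r/2-\sqrt s=(r-\sqrt s)^2/(2r)$, we have $0\le g_\eta(s)-\sqrt s\le\eta/2$. Take $\eta=\varepsilon/(1+\sum_jp_j\lambda_j)$, with the sum over the ellipsoids, and apply Theorem 6. ∎

Theorem 6 also has consequences outside robust optimization. The quadratic minimum spanning tree problem is NP-hard. Ćustić, Zhang and Punnen [7] showed that it is solved greedily when the cost matrix, including the linear costs on its diagonal, is doubly graded. We obtain a tractable case with unrestricted linear costs.

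**Corollary 9.** *Let $Q$ be a Monge matrix, that is, $q_{s,t}+q_{s+1,t+1}\le q_{s,t+1}+q_{s+1,t}$ for all $s,t<n$. For every $c$, the function $cx+x^\top Qx$ can be minimized in polynomial time over the bases of a matroid given by an independence oracle.*

*Proof.* Substitute $x_t=z_t-z_{t-1}$ with $z_0=0$. As $z_n$ equals the rank, the terms containing it are affine on $\mathcal X$. The remaining quadratic part is
$$\sum_{s,t<n}(q_{s,t}+q_{s+1,t+1}-q_{s,t+1}-q_{s+1,t})z_sz_t.$$
All its coefficients are nonpositive, so it satisfies (1). Apply Theorem 6 with the prefix matrix and the greedy algorithm as the oracle. ∎

## 3 Hard Mixes

We now show that a single edge of the wrong kind causes hardness, as soon as independent copies of the instance can be formed.

### 3.1 Setup

A *block* consists of a set $H_k$ of high items, a set $L_k$ of low items and a positive integer $r_k$. Consider a sequence of $K$ blocks in which all these sets are pairwise disjoint. Let $u_k(x)$ be the number of items of $x$ in $H_k$. We call $x$ *$k$-balanced* if it has exactly $2r_l$ items in $H_l\cup L_l$ for every $l\le k$.

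**Lemma 10.** *There are budgeted sets $\mathcal U_1,\dots,\mathcal U_K$ with a common deviation vector, and constants $C_k$, such that $h_k(x)=\max_{c\in\mathcal U_k}cx$ satisfies*
$$h_k(x)=C_k-|u_k(x)-r_k|\qquad\text{for all $k$-balanced }x.$$
*All nominal costs and deviations are integers of absolute value at most $4K$, and $|h_k(x)|\le4Kn$ for all $x\in\{0,1\}^n$.*

*Proof.* Let the deviation be $4(K-l)+4$ on $H_l$ and $4(K-l)+2$ on $L_l$, and zero outside the blocks. Set $\Gamma^k=2r_1+\dots+2r_{k-1}+r_k$.

If $x$ is $k$-balanced, the adversary attacks all its items in the first $k-1$ blocks. It also attacks $r_k$ items in block $k$, high ones first. Up to a constant, the total deviation is
$$2\sum_{l<k}u_l+2\min\{u_k,r_k\}=2\sum_{l<k}u_l+u_k+r_k-|u_k-r_k|.$$
To cancel the linear terms, let $\underline c^k$ be $-2$ on $H_1\cup\dots\cup H_{k-1}$, $-1$ on $H_k$, and zero elsewhere. The bounds follow directly. ∎

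### 3.2 Results

**Theorem 11.** *Fix $\mathcal X_0\subseteq\{0,1\}^{n_0}$, and consider (B-WRP) on the Cartesian powers of $\mathcal X_0$.*

*(a) If $\mathcal X_0$ has a long edge, the problem is strongly NP-hard, even if all sets have the same nominal vector and the same deviation vector.*

*(b) If $\mathcal X_0$ has a swap edge, the problem is strongly NP-hard, even if all sets have the same nominal vector and only two deviation vectors occur.*

*Proof.* Let $\{x^0,x^1\}$ be the edge. After naming its ends suitably, we can choose an item $\gamma\in x^0\setminus x^1$ and items $\alpha,\beta\in x^1\setminus x^0$, where $\alpha\ne\beta$ in case (a) and $\alpha=\beta$ in case (b). Fix an integer vector $w$ whose minimizers in $\mathcal X_0$ are exactly $x^0$ and $x^1$.

We reduce from the unweighted maximum cut problem [11] on a graph $(V,E)$ without isolated vertices. For each $e\in E$ and each endpoint $v$ of $e$, take two copies of $\mathcal X_0$, called $(e,v,+)$ and $(e,v,-)$. Let $\mathcal X$ be the product of these $4|E|$ copies, so that $n=4|E|n_0$.

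Call $x\in\mathcal X$ *clean* if its restriction $x|_q$ to each copy $q$ is $x^{s(q)}$ for some $s(q)\in\{0,1\}$. Call it *consistent* if, in addition, there is $y\in\{0,1\}^V$ with
$$s(e,v,+)=y_v,\qquad s(e,v,-)=1-y_v$$
for all $e$ and $v\in e$. Consistent solutions correspond bijectively to the vectors $y$.

*Vertex blocks.* For $v\in V$, let $r_v=\deg v$. As $e$ ranges over the edges at $v$:

- $H_v$ contains item $\gamma$ of $(e,v,+)$ and item $\alpha$ of $(e,v,-)$;
- $L_v$ contains item $\alpha$ of $(e,v,+)$ and item $\gamma$ of $(e,v,-)$.

A clean solution has exactly $2r_v$ items in this block, and
$$u_v=\sum_{e\ni v}\big(1-s(e,v,+)+s(e,v,-)\big).$$
Thus $|u_v-r_v|\le r_v$. Equality holds for all $v$ exactly when the solution is consistent.

*Edge blocks.* For $e=\{v,v'\}$, with the endpoints in any fixed order, let $r_e=1$, and:

- $H_e$ contains the items $\beta$ of $(e,v,+)$ and $(e,v',-)$;
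- $L_e$ contains the items $\beta$ of $(e,v,-)$ and $(e,v',+)$.

A consistent solution has exactly two items in this block, and $u_e=1+y_v-y_{v'}$. So $|u_e-r_e|$ is one if $y$ cuts $e$, and zero otherwise.

*Uncertainty sets.* In case (a) all blocks are disjoint. We apply Lemma 10 once, listing the vertex blocks before the edge blocks. In case (b) we apply it to the vertex blocks and to the edge blocks separately, which gives two deviation vectors. In both cases,
$$h_v=C_v-|u_v-r_v|\ \text{ on clean solutions},\qquad h_e=C_e-|u_e-r_e|\ \text{ on consistent solutions}.$$

Let $D=8(|V|+|E|)n+1$. Any two values of one of these functions differ by less than $D$. Set $\Lambda_1=|E|D$ and $\Lambda_2=(\Lambda_1|V|+|E|)D$, and consider
$$f(x)=\Lambda_2\sum_qw\,x|_q+\Lambda_1\sum_{v\in V}h_v(x)+\sum_{e\in E}h_e(x).$$
This is an objective of (B-WRP), because the first term can be added to the nominal vector of one of the sets of weight one.

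All three sums are integer-valued. The first is smallest exactly on the clean solutions, so by the choice of $\Lambda_2$ every minimizer of $f$ is clean. Among clean solutions, the second sum is smallest exactly on the consistent ones, so by the choice of $\Lambda_1$ every minimizer is consistent. On consistent solutions, $f$ is a constant minus the size of the cut $y$. Minimizers of $f$ therefore correspond to maximum cuts.

Finally, replace every nominal vector by $\sum_jp_j\underline c^j/\sum_jp_j$. This does not change $f$. Multiplying all costs by $\sum_jp_j$ restores integrality, and all numbers remain polynomially bounded. ∎

A *nominal problem* is a family of encoded feasible sets. We call it *closed under products* if, for each member $\mathcal X_0$, the powers $\mathcal X_0^k$ are members whose encodings can be computed in time polynomial in $k$. For paths in acyclic graphs we use series composition, for spanning trees we glue graphs at a vertex, and for bipartite perfect matchings we take disjoint unions.

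**Theorem 12.** *Let a nominal problem be closed under products and polynomially solvable for arbitrary linear costs. Exactly one of the following cases applies.*

1. *All edges of all instances are inclusions. Then (B-WRP) is polynomially solvable.*
2. *Some instance has a swap edge and none has a long edge. Then (B-WRP) is polynomially solvable for comonotone deviation vectors, and strongly NP-hard with two arbitrary deviation vectors.*
3. *Some instance has a long edge. Then (B-WRP) is strongly NP-hard, even if the sets differ only in their budgets.*

*Proof.* The three conditions are exhaustive and mutually exclusive. The algorithms are those of Corollary 7, and the hardness statements follow from Theorem 11. ∎

We finish with the standard problems, for which negative costs are not needed. In the *convex ordered median problem*, one minimizes $\sum_k\omega_kd_{(k)}(x)$. Here $\omega_1\ge\dots\ge\omega_n\ge0$, and $d_{(k)}(x)$ is the $k$-th largest of the numbers $d_ix_i$. This is (B-WRP) with zero nominal costs and a common deviation vector, via $\omega_k=\sum_{j:\Gamma^j\ge k}p_j$.

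**Corollary 13.** *The following problems are strongly NP-hard with nonnegative costs:*

*(a) (B-WRP) for spanning trees, with two deviation vectors;*

*(b) (B-WRP) for the selection of a prescribed number of items;*

*(c) the convex ordered median problem for shortest paths in series-parallel graphs and for bipartite perfect matchings.*

*Proof.* (a) Apply Theorem 11(b) to the spanning trees of a triangle. All solutions have the same size, so a constant can be added to all nominal costs.

(b) Given a graph $(V,E)$ and a number $k$, we have to select $|V|-k$ vertices. For each edge, use a set with weight one, zero nominal costs, budget one, and deviation one on the two endpoints only. The objective is $|E|$ minus the number of edges among the $k$ unselected vertices. Its minimum reveals whether there is a $k$-clique.

(c) Let $\mathcal X_0=\{111000,\,000111\}$. This describes two parallel paths of three arcs, and also the perfect matchings of a 6-cycle. Its only edge is long. In the instance from Theorem 11(a), each of the two triples of each copy contains an item of deviation zero. Choose one such item per triple. Give it deviation $D'$ plus the nominal cost of its triple, where $D'$ is polynomially bounded and so large that these deviations exceed all others. Then set the nominal costs to zero and raise each budget by $4|E|$.

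Every solution contains exactly $4|E|$ of the modified items, and every adversary attacks them first. The objective therefore changes only by a constant. ∎

Parts (a) and (b) show that Corollary 4 of [8] fails for both of its stated applications, unless P = NP. By part (c), the approximation scheme of [6] cannot be improved to a fully polynomial one, unless P = NP.

## 4 Conclusion

For nominal problems closed under products, the edges of the polytopes decide whether budgeted sets can be mixed efficiently. On matroids, any number of sets can be combined as long as they agree on the order of the deviations. This condition does not involve the weights, budgets, radii or nominal costs, so a tuning procedure can vary all of them without leaving the tractable case. For shortest paths and assignments, hedging over the budget alone is already NP-hard.

Two questions remain. The selection problem is not closed under products, and our results do not settle it for two deviation vectors. Also, while Theorem 2 needs only one submodular minimization, Theorem 6 relies on the ellipsoid method. A combinatorial algorithm for the min-max relation of Theorem 5 would be valuable for mixes that contain ellipsoids.
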